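\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Exact optimal designs for Chebyshev system regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Exact design, Chebyshev system, Fekete points, Submodular optimization, Approximation scheme}

\begin{document}

\begin{abstract}
We study the computation of exact designs on a finite design space, when the regression functions form a weak Chebyshev system and the error variances are arbitrary. The D-optimal design with as many observations as parameters can be found in polynomial time. For every sample size $N$, and with arbitrary upper bounds on replication, a design of D-efficiency $1-\eps$ can be found in time $\exp(O(\log^5(1/\eps)))$ times a polynomial in $N$ and the input length. Under the Exponential Time Hypothesis the exponent $5$ cannot be lowered below $2$. We also give quasi-polynomial approximation schemes for I- and G-optimality, and for A- and E-optimality in an orthonormal parametrization; their running time also depends on the range of the weights in the criterion. Bayesian designs for nonlinear models and Fekete points of unions of intervals are treated as applications.
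\end{abstract}

\maketitle

\section{Introduction}

We consider the linear model
\begin{equation}\label{eq:model}
y(t)=\sum_{j=1}^m\theta_jf_j(t)+e(t),\qquad t\in\mathcal I=\{t_1<\dots<t_n\},
\end{equation}
with uncorrelated errors of mean zero and variance $1/\omega(t)$. An \emph{exact design} distributes $N$ observations among the points of $\mathcal I$. If fractional observations are allowed, the choice of a design is a convex problem. Rounding its solution is satisfactory when $N$ is much larger than $m$, but not when observations are scarce.

Our main result is that exact designs can be optimized, to any accuracy and for every $N\ge m$, as soon as $f_1,\dots,f_m$ form a weak Chebyshev system. Nothing is assumed about $\omega>0$ or about the products $\omega f_if_j$. For $N=m$ the D-optimal design is computable in polynomial time (Theorem~\ref{thm:sat}). For general $N$ there is a polynomial-time approximation scheme for D-optimality (Theorem~\ref{thm:ptas}), and a quasi-polynomial one for three variance criteria (Theorem~\ref{thm:all}). The dependence on the accuracy is quasi-polynomial, and it cannot be made polynomial unless the Exponential Time Hypothesis fails (Theorem~\ref{thm:hard}).

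The starting point is the work of Papp \cite{Papp}, who computed approximate designs for rational models by semidefinite programming; see \cite{DC} for a multivariate development. Papp pointed to the lack of guarantees for exchange algorithms such as \cite{MN}, proposed Chebyshev systems as the next class of models to study, and stressed the importance of disconnected design spaces. We take up these points for exact designs, the problem for which exchange algorithms are the standard tool. Chebyshev systems are familiar in the approximate theory, where general results usually impose the Chebyshev property on the entries of the information matrix \cite{DM}.

Exact D-optimal designs are known explicitly in special cases \cite{Gaffke}, and they can be computed by mixed integer conic programming \cite{SH}, without a polynomial bound on the running time. For arbitrary regression functions, D-efficiency $1/e$ is attainable in polynomial time \cite{Nik,SX}. Efficiency $1-\eps$ is known to be attainable when $N$ is at least of order $m/\eps$ (D- and A-optimality with free replication \cite{SX,NST}) or $m/\eps^2$ (more general criteria \cite{AZ}). For A-optimality with $N=m$ the guarantee of \cite{NST} is a factor $m$. Some assumption on the model is needed to do essentially better: for $N=m$ it is NP-hard to exceed a certain constant D-efficiency \cite{DEFM} or A-efficiency \cite{NST}. Since every function on a finite set is a polynomial, this applies to general rational models as well.

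Section~\ref{sec:crit} sets up the problem, and Section~\ref{sec:main} contains the main theorems. Examples follow in Section~\ref{sec:ex}, and applications in Section~\ref{sec:app}. The longer proofs are in the Appendix.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\succcurlyeq$ for the L\"owner order, and $A[X,Y]$ for a submatrix. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. For a scalar $\tau$, $A+\tau$ means $A$ plus $\tau$ times the identity. The unit vectors are $e_j$, and $\one_S$ is the indicator vector of $S$. For sets of integers, $A<B$ means that every element of $A$ precedes every element of $B$. All implied constants are absolute, $n\ge2$, and $0<\eps\le1/2$.

\section{Optimality criteria and Chebyshev systems}\label{sec:crit}

Let $f=(f_1,\dots,f_m)^\T$, $v_i=\sqrt{\omega(t_i)}\,f(t_i)$ and $V=(v_1,\dots,v_n)$. We are given integer replication bounds $u_i\ge1$ with $m\le N\le\sum_iu_i$; the choice $u_i=N$ imposes no restriction. A \emph{design} is an integer vector $w$ with $0\le w_i\le u_i$ and $\sum_iw_i=N$. It is \emph{saturated} if $N=m$. Its information matrix is
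\[
M(w)=\sum_iw_iv_iv_i^\T ,
\]
and we use this notation for real vectors $w\ge0$ too. A design is \emph{D-optimal} if it maximizes $\det M(w)$. The \emph{D-efficiency} of $w$ is $(\det M(w)/\max_{w'}\det M(w'))^{1/m}$.

Given numbers $b_i\in[1,\kappa]$, put $B=\sum_ib_iv_iv_i^\T$. We also consider the minimization of the following criteria, which are infinite for singular $M=M(w)$.
\begin{enumerate}
\item The integrated variance $\sum_ib_iv_i^\T M^{-1}v_i=\tr(BM^{-1})$.
\item The maximal variance $\max_ib_iv_i^\T M^{-1}v_i$.
\item The largest eigenvalue of $BM^{-1}$.
\end{enumerate}
With $b_i$ proportional to $1/\omega(t_i)$, the first two are the I- and G-criteria. The first and third are the A- and E-criteria in an orthonormal parametrization, meaning one in which $B$ is the identity.

\begin{definition}
Linearly independent functions $f_1,\dots,f_m$ on $\mathcal I$ form a \emph{weak Chebyshev system} if
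\[
\Delta(X):=\det(v_{x_1},\dots,v_{x_m})\ge0\qquad\text{for all }X=\{x_1<\dots<x_m\}\subseteq[n].
\]
They form a \emph{Chebyshev system} if all these inequalities are strict.
\end{definition}

The definition does not depend on $\omega$. Changing the signs of some $v_i$ does not affect $M(w)$, so it is enough that the condition hold after such changes.

We use three classical facts \cite{Karlin}. First, a linear combination of a weak Chebyshev system changes sign at most $m-1$ times. Second, the matrix $(q^{(i-j)^2})$ has positive minors for $0<q<1$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:smooth}
f^q(t_i)=\sum_jq^{(i-j)^2}f(t_j)
\end{equation}
is therefore a Chebyshev system, and it tends to $f$ as $q\to0$. Third, if $|J|=m-2$ and $a<b<c<d$ lie outside $J$, then, writing $Jab$ for $J\cup\{a,b\}$,
\begin{equation}\label{eq:pl}
\Delta(Jac)\Delta(Jbd)=\Delta(Jab)\Delta(Jcd)+\Delta(Jad)\Delta(Jbc).
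\end{equation}
This Pl\"ucker relation depends only on the cyclic order of $a,b,c,d$.

The data $f(t_i)$, $\omega(t_i)$, $b_i$, $u_i$ are rational, and $\ell$ denotes their total length in bits. Running times count bit operations.

\section{Exact designs and their complexity}\label{sec:main}

\subsection{Saturated designs}

\begin{theorem}\label{thm:sat}
For a weak Chebyshev system, a D-optimal saturated design can be computed in time $\poly(\ell)$.
\end{theorem}

As a function of the \emph{set} of chosen points, a log-determinant is submodular, and submodular maximization is hard. As a function of the \emph{positions} of the ordered points it is supermodular, and this can be exploited. Recall that $g$ is supermodular if $g(x\wedge y)+g(x\vee y)\ge g(x)+g(y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The following inequality is known in the theory of total positivity \cite{Sk,KT}.

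\begin{lemma}\label{lem:super}
For a Chebyshev system, $\log\Delta$ is supermodular on increasing $m$-tuples.
\end{lemma}

\begin{proof}
Suppose $z$, $z+e_i$ and $z+e_j$ are increasing, with $i<j$. Then $z_i<z_i+1<z_j<z_j+1$, and \eqref{eq:pl} gives $\Delta(z)\Delta(z+e_i+e_j)\ge\Delta(z+e_i)\Delta(z+e_j)$. Join $x\wedge y$ to $x$ and to $y$ by chains of increasing tuples with unit steps. The two chains raise disjoint sets of coordinates, so the maxima of their elements form a rectangular grid. Multiply the inequalities belonging to its cells.
\end{proof}

\begin{lemma}\label{lem:sfm}
Let $\mathcal L\subseteq[n]^m$ be nonempty and defined by bounds on each $x_j$ and by conditions $x_{j+1}\ge\varphi_j(x_j)$, with given nondecreasing $\varphi_j$. Let $g$ be supermodular on $\mathcal L$ and computable to any absolute precision $\gamma$ in time polynomial in the input and $\log(1/\gamma)$. Then $g$ can be maximized to within $\eps$ in time polynomial in $m$, $n$, the input and $\log(1/\eps)$.
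\end{lemma}

\begin{proof}
Encode $x$ as $U=\{(j,i):i\le x_j\}$. These sets form a family closed under union and intersection, described by explicit implications between elements. A rational submodular function on such a family can be minimized in oracle-polynomial time \cite[Section 10.3]{GLS}. Let $\tilde g$ be $g$ computed with error at most $\gamma/2$. For incomparable $U,U'$,
\[
|U\cup U'|^2+|U\cap U'|^2-|U|^2-|U'|^2=2|U\setminus U'|\,|U'\setminus U|\ge2 .
\]
Hence $\tilde g+\gamma|U|^2$ is supermodular. Maximize it with $\gamma=\eps/(1+m^2n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
We must maximize $\Delta(X)^2$. These numbers have a common denominator, and numerators, of length $\poly(\ell)$. So distinct values are at least $2^{-\poly(\ell)}$ apart, and so are the logarithms of distinct positive values. For a Chebyshev system the two lemmas therefore give an exact maximizer. For a weak system first apply \eqref{eq:smooth}, with $q=2^{-\poly(\ell)}$ so small that each value moves by less than half the smallest gap.
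\end{proof}

\subsection{Arbitrary sample sizes}

For $N>m$ a different property is used. The design space can be split recursively into intervals, each of which interacts with its complement through a matrix of polylogarithmic numerical rank. This permits dynamic programming over partial designs.

\begin{theorem}\label{thm:all}
Consider a weak Chebyshev system, any $N$, and any replication bounds. For each of the criteria (1)--(3), and for $1/\det M(w)$, a design whose value is at most $1+\eps$ times the minimum can be computed in time
\[
\poly(\ell)\exp\bigl(O(\log^2n\,\log^3(nN\kappa/\eps))\bigr).
\]
For the determinant one takes $\kappa=1$.
\end{theorem}

Here the determinant itself is approximated. For its $m$th root the running time becomes polynomial.

\begin{theorem}\label{thm:ptas}
For a weak Chebyshev system, any $N$, and any replication bounds, a design of D-efficiency at least $1-\eps$ can be computed in time
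\[
\poly(\ell,N)\exp\bigl(O(\log^5(1/\eps))\bigr).
\]
\end{theorem}

The Exponential Time Hypothesis implies that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ \cite{IPZ}.

\begin{theorem}\label{thm:hard}
For weak Chebyshev systems with replication bounds, finding a D-optimal design is NP-hard, even if $m=2$ and $N$ is written in unary. Under the Exponential Time Hypothesis, the exponent $5$ in Theorem~\ref{thm:ptas} cannot be replaced by any number smaller than $2$. In particular, no algorithm then attains D-efficiency $1-\eps$ in time $\poly(\ell,N,1/\eps)$.
\end{theorem}

These three theorems are proved in the Appendix.

\section{Examples}\label{sec:ex}

\begin{example}[Polynomial and rational models]
The functions $1,t,\dots,t^{m-1}$ form a Chebyshev system on any set of at least $m$ real points. So the theorems cover polynomial regression with any variance function and any gaps in the design space. A common denominator can be absorbed in $\omega$. This covers $f_j=(t-\alpha_j)^{-1}$ with distinct $\alpha_j\notin\mathcal I$, and locally optimal designs for the $E_{\max}$ model and for the quotients of polynomials studied in \cite{HSS}.
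\end{example}

\begin{example}[Other systems]
Incomplete and fractional polynomials on $(0,\infty)$ and sums of real exponentials are spanned by Chebyshev systems. B-splines form weak ones \cite{Karlin}. The radiation model $f_j=(t-x_j)^{-2}$ of \cite{Papp} is covered when the sources lie outside the convex hull of $\mathcal I$. Indeed, up to positive row and column factors, a M\"obius substitution turns it into $(s+y_j)^{-2}=\int_0^\infty ze^{-sz}e^{-y_jz}\,dz$ with $s,y_j>0$, which is a strictly totally positive kernel.
\end{example}

\begin{example}[Failure of single exchanges]
The vectors $(1,0)$, $(0.9,0.9)$, $(0,1)$, $(-0.9,0.9)$ come from a Chebyshev system. For $N=2$, the design $\{1,3\}$ has $\Delta=1$, and every single exchange lowers this to at most $0.9$. Yet $\Delta(\{2,4\})=1.62$. Thus an exchange algorithm can stop at D-efficiency below $0.62$ on a problem that Theorem~\ref{thm:sat} solves exactly.
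\end{example}

\section{Nonlinear models and unions of intervals}\label{sec:app}

In a nonlinear model, $f$ is the gradient of the response with respect to the parameters, and it depends on their unknown values. A Bayesian D-optimal design maximizes the prior expectation of $\log\det M$.

\begin{corollary}
Suppose that the prior has finite support, and that the gradient is a Chebyshev system on $\mathcal I$ at each of its support points. Then the Bayesian D-criterion can be maximized over saturated designs, to within $\eps$, in time polynomial in the input and $\log(1/\eps)$. One may also prescribe a window for the $j$th observation and minimal distances between consecutive observations, provided these conditions are feasible.
\end{corollary}

\begin{proof}
Nonnegative combinations of supermodular functions are supermodular, and the constraints have the form allowed in Lemma~\ref{lem:sfm}.
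\end{proof}

The next result concerns an infinite design space. Its optimal points are known as Fekete points.

\begin{corollary}
Consider homoscedastic polynomial regression of degree $m-1$ on a union of nondegenerate closed intervals $J_1<\dots<J_p$ with rational endpoints. An $m$-point design whose determinant is at least $1-\eps$ times the maximum can be computed in time polynomial in $m$, the input and $\log(1/\eps)$.
\end{corollary}

\begin{proof}
For nondecreasing $a\in[p]^m$, let $g(a)$ be the maximum of $\sum_{i<j}\log(x_j-x_i)$ over increasing $x$ with $x_i\in J_{a_i}$. This is a concave problem. An equally spaced choice within each interval shows that its maximizers have gaps at least $2^{-\poly}$. So the ellipsoid method solves it to any precision in polynomial time \cite{GLS}. If $x,x'$ are optimal for $a,a'$, then $x\wedge x'$ and $x\vee x'$ are feasible for $a\wedge a'$ and $a\vee a'$. By Lemma~\ref{lem:super}, $g$ is supermodular; this is the argument of Topkis \cite{Top}. Apply Lemma~\ref{lem:sfm}.
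\end{proof}

\section{Discussion}

The Chebyshev property removes the constant-factor barrier to approximating exact D-optimal designs. Theorem~\ref{thm:sat} and its corollaries reduce to standard optimization routines. Theorems~\ref{thm:all} and~\ref{thm:ptas} are complexity results: their constants are large, and we make no claim about practical performance.

Several questions remain. The best exponent in Theorem~\ref{thm:ptas} lies between $2$ and $5$, under the Exponential Time Hypothesis. We do not know whether the criteria (1)--(3) admit polynomial-time schemes, or whether D-optimal designs with $N=m+1$ can be found exactly in polynomial time. A- and E-optimality in an arbitrary parametrization are not covered.

\appendix

\section{A recursive decomposition of the design space}\label{app:tree}

For Cauchy-type matrices, low numerical rank is classically derived from rational approximation \cite{BT}. Here we derive what we need from \eqref{eq:pl} alone.

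\begin{lemma}\label{lem:cross}
Consider a weak Chebyshev system with all $\Delta(X)\le1$. Let $k\ge4$ be even, and let $G_1,\dots,G_4$ be $k$-sets lying in four disjoint arcs of the cyclically ordered set $[n]$, in this order. Let $S$ be an $m$-set containing $G_3\cup G_4$ and disjoint from $G_1\cup G_2$. Then
\[
\mu:=\Delta(S)^2\,\Delta\bigl((S\setminus G_3)\cup G_1\bigr)\,\Delta\bigl((S\setminus G_4)\cup G_2\bigr)\le2^{-k^2/48}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:smooth} and rescaling we may assume $0<\Delta\le1$.

\emph{An exchange inequality.} Let $a_i\in X$ and $c_i\notin X$, $i\in[l]$, be distinct points such that $\{a_i,c_j\}$ interlaces $\{a_j,c_i\}$ whenever $i\ne j$. For $\sigma\subseteq[l]$, obtain $X^\sigma$ from $X$ by replacing $a_i$ with $c_i$ for $i\in\sigma$. By \eqref{eq:pl}, $\sigma\mapsto\log\Delta(X^\sigma)$ has nonpositive second differences, so it is submodular. Therefore
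\begin{equation}\label{eq:fischer}
\Delta(X^\sigma)\ge\Delta(X^\sigma)\Delta(X^{[l]\setminus\sigma})\ge\Delta(X)\Delta(X^{[l]}).
\end{equation}
This is a form of the Hadamard--Fischer inequality.

\emph{A lower bound.} Let $G_j(i)$ be the $i$th element of $G_j$ in cyclic order. For integers $0\le z_j\le k$ with sum $2k$, let $T(z)$ be $\Delta$ of the union of $S\setminus(G_3\cup G_4)$ with the first $z_j$ elements of each $G_j$. Let $0\le l\le k$. Apply \eqref{eq:fischer} to $S$, first with the pairs $(G_3(k+1-i),G_1(i))$ and then with the pairs $(G_4(k+1-i),G_2(i))$, $i\in[k]$. Multiplying gives
\[
T(l,0,k-l,k)\,T(0,l,k,k-l)\ge\mu .
\]
The set behind the first factor is turned into the set behind the second by the $2l$ exchanges
\[
(G_1(l+1-i),G_2(i)),\qquad(G_4(k+1-i),G_3(k-l+i)),\qquad i\in[l],
\]
and these satisfy the interlacing condition. Making the first $p$ exchanges of the first kind and the first $q$ of the second, we get $T(l-p,p,k-l+q,k-q)\ge\mu$ from \eqref{eq:fischer}. Thus $\mu\le T(z)\le1$ whenever $z_1+z_2\le k$.

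\emph{Telescoping.} Put $h=k/2$. Let $z$ range over the $\binom{h+1}3$ integer points with $z\ge(h,0,h,h)$ and sum $2k-2$. For $i\ne j$ the number $T_{ij}=T(z+e_i+e_j)$ lies in $[\mu,1]$. By \eqref{eq:pl},
\[
\alpha(z)=\frac{T_{14}T_{23}}{T_{13}T_{24}},\qquad\beta(z)=\frac{T_{12}T_{34}}{T_{13}T_{24}}
\]
have sum $1$, so $\alpha(z)\beta(z)\le1/4$. Fix one of the $h-1$ possible values of $z_1+z_2$. Then $(z_1,z_3)$ ranges over a rectangle, and the product of the $\alpha(z)$ over it telescopes to two values of $T$ divided by two others. This is at least $\mu^2$. The same holds for $\beta$ with $z_1+z_4$ fixed. Hence $\mu^{4(h-1)}\le4^{-\binom{h+1}3}$, which gives $\mu\le2^{-h(h+1)/12}\le 2^{-k^2/48}$.
\end{proof}

Until the end of Appendix~\ref{app:ptas} we use the following normalization. Replace each $\sqrt{\omega(t_i)}$ by a rational number with relative error at most $\eps/m$. This preserves the weak Chebyshev property and changes all criteria by factors $1+O(\eps)$. Compute a maximizer $S$ of $\Delta$ by Theorem~\ref{thm:sat}, and change the parametrization so that $v_s=e_s$ for $s\in S$. The rows of $V$ are now indexed by $S$. By Cramer's rule,
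\[
|\det V[Y,X]|=\Delta\bigl((S\setminus Y)\cup X\bigr)\le1\qquad(Y\subseteq S,\ X\cap S=\emptyset,\ |X|=|Y|).
\]
Let $C$ be the $n\times n$ matrix with $C_{si}=V_{si}$ for $s\in S$, $i\notin S$, and zeros elsewhere.

For $0<\delta\le1/2$ define, in terms of singular values,
\[
\nu(A)=\sum_j\min\{1,\sigma_j(A)/\delta\}=\min_{A'}\bigl(\operatorname{rank}A'+\|A-A'\|_*/\delta\bigr).
\]
The equality is the Eckart--Young--Mirsky theorem. The second expression shows that $\nu$ is subadditive, is at most the rank, and does not increase on passing to a submatrix. The first shows that $\nu$ is additive on block diagonal matrices, and that $A$ is within $\delta$ in spectral norm of a matrix of rank at most $\nu(A)$. For disjoint $A,B\subseteq[n]$ put
\[
\rho(A,B)=\nu(C[A,B])+\nu(C[B,A])=\nu\bigl((C+C^\T)[A,B]\bigr).
\]
This is symmetric, and it is monotone and subadditive in each argument. Adding one point to $A$ raises it by at most $1$.

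\begin{proposition}\label{prop:tree}
In time polynomial in the input and $\log(1/\delta)$ one can compute a binary tree of intervals, with root $[n]$ and singleton leaves, in which each inner node is the disjoint union of its children and every node $I$ satisfies
\[
\rho(I,I^c)\le r=O\bigl(\log n\,\log(n/\delta)\bigr).
\]
\end{proposition}

\begin{proof}
Let $k$ be the least even integer with $\vartheta:=2^{-k/96}\le\delta/n^2$. We first claim that
\begin{equation}\label{eq:four}
\min\{\rho(A_1,A_3),\rho(A_2,A_4)\}\le2k\qquad\text{if }A_1<A_2<A_3<A_4 .
\end{equation}
Suppose all $k\times k$ minors of a block of $C$ are at most $\vartheta^k$ in absolute value. Following the maximal-volume principle \cite{GT}, choose a square submatrix of order $j\le k$ maximizing $|\det|\,\vartheta^{-j}$. The empty submatrix scores $1$, so we can take $j<k$. The entries of its Schur complement are ratios of minors, of absolute value at most $\vartheta$. So the block has $\nu\le j+n^2\vartheta/\delta\le k$.

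If \eqref{eq:four} fails, there is consequently a $k\times k$ minor of $C$ of absolute value above $\vartheta^k$ with rows in one of $A_1,A_3$ and columns in the other, and a second one for $A_2,A_4$. The two row sets lie in $S$ and are cyclically adjacent among the four sets. Since $\vartheta^{2k}=2^{-k^2/48}$, this contradicts Lemma~\ref{lem:cross}.

Next, $\rho$ is almost additive:
\begin{equation}\label{eq:add}
\rho(A,B)+\rho(A,D)\le\rho(A,B\cup D)+8k+2\qquad\text{if }A<B<D .
\end{equation}
Let $A'$ be the longest initial segment of $A$ with $\rho(A',B)\le2k$, and let $A''=A\setminus A'$. If $A''$ is nonempty, move its first point to $A'$ and apply \eqref{eq:four}. In either case $\rho(A'',D)\le2k+1$. Deleting the blocks $(A',B)$ and $(A'',D)$ leaves a block diagonal matrix, so
\[
\rho(A,B\cup D)\ge\rho(A'',B)+\rho(A',D)-(4k+1).
\]
Subadditivity gives \eqref{eq:add}. The mirror image of \eqref{eq:add} follows in the same way.

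For $0\le p\le q\le n$ let $g(p,q)=\rho([1,p],(q,n])$ and $h(p)=g(p,p)$. Both $h(p)$ and $h(p+1)$ lie between $g(p,p+1)$ and $g(p,p+1)+1$. By \eqref{eq:four} and subadditivity,
\[
g(p,q)\ge\min\{g(p,c),g(c,q)\}-2k\qquad(p\le c\le q).
\]
Repeated bisection, as in Gromov's approximation of hyperbolic spaces by trees \cite{Gro}, yields
\begin{equation}\label{eq:chain}
g(p,q)\ge\min_{p\le c<q}h(c)-1-2k\lceil\log_2n\rceil\qquad(p<q).
\end{equation}

Compute nonnegative approximations to $h$ with error at most $1$, keeping $h(0)=h(n)=0$. Starting with $(0,n]$, split each interval $(p,q]$ at a point $p<c<q$ where the approximation is least. By induction, every node $I=(p,q]$ has $h(c)\ge\max\{h(p),h(q)\}-2$ for $p<c<q$. Since $h$ changes by at most $1$ per step, \eqref{eq:chain} shows that $h(p)-g(p,q)$ and $h(q)-g(p,q)$ are $O(k\log n)$. By \eqref{eq:add} and its mirror image, so are $\rho([1,p],I)$ and $\rho(I,(q,n])$.
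\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\subsection{The dynamic program}

For a symmetric matrix $A$ indexed by a subset of $[n]$, let $c(A)$ be one of
\[
-\log\det A,\qquad\sum_ib_i(A^{-1})_{ii},\qquad\max_ib_i(A^{-1})_{ii},
\]
with $c(A)=\infty$ unless $A\succ0$. Each is nonincreasing in the L\"owner order. If $H=\left(\begin{smallmatrix}A&F\\F^\T&D\end{smallmatrix}\right)\succ0$, the first cost satisfies $c(H)=c(A)+c(D-F^\T A^{-1}F)$. For the other two, $c(H)$ is the sum, respectively the maximum, of $c(A-FD^{-1}F^\T)$ and $c(D-F^\T A^{-1}F)$.

The algorithm rounds Schur complements, an idea used in \cite{MS} for Gaussian fields of bounded treewidth. Here $N<m$ is allowed.

\begin{proposition}\label{prop:dp}
Let $H_0$ be rational and symmetric, with $\|H_0\|\le a$, where $a\ge1$. Let $0<\eta<1$ and $H(w)=H_0+\diag(w)$. Suppose we are given a binary tree of intervals as above, for which every block $H_0[I,I^c]$ is within $\eta^2/(20a)$ of a matrix of rank at most $r$, where $1\le r\le n$. Then a design $w$ with
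\[
c(H(w)+6n\eta)\le\min_{w'}c(H(w'))
\]
can be computed in time $(nNa/\eta)^{O(r^2)}$ times a polynomial in the input length.
\end{proposition}

\begin{proof}
Consider a node $I\ne[n]$, and let $F=H_0[I,I^c]$. An approximate singular value decomposition gives rational $X,Y$ with $r$ columns and norms at most $2a$, such that $\|F-XY^\T\|\le\eta^2/(10a)$. For $0\preccurlyeq Q\preccurlyeq1/\eta$, replacing $F$ by $XY^\T$ changes $F^\T QF$ or $FQF^\T$ by at most $0.3\eta$ in norm. Round $r\times r$ matrices entrywise to a grid of mesh $\eta/(12ra^2)$. Then:
\begin{enumerate}
\item[(i)] if $X^\T QX$ and $X^\T Q'X$ have the same rounding, then $\|F^\T(Q-Q')F\|\le\eta$;
\item[(ii)] $FQF^\T$ is within $\eta$ of $X\hat QX^\T$, where $\hat Q$ is the rounding of $Y^\T QY$.
\end{enumerate}
Only grid matrices with entries of absolute value at most $5a^2/\eta$ occur, and there are $(na/\eta)^{O(r^2)}$ of them. Let $\mathcal N_I$ consist of the matrices $X\hat QX^\T$ for all such symmetric $\hat Q$. It contains $0$.

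Number the nodes other than the root by $j=0,\dots,2n-3$, children before parents. For each we store a list of partial designs. The \emph{candidates} at a leaf $\{i\}$ are the values $0,\dots,\min(u_i,N)$. At an inner node they are the unions of one stored partial design from each child, with at most $N$ observations in total.

For a candidate $x$ at the $j$th node $I$, put $A(x)=H_0[I,I]+\diag(x)+3j\eta$, and discard $x$ unless $A(x)\succ0$. Classify the remaining candidates by their number of observations and by the rounding of $X^\T(A(x)+\eta)^{-1}X$. For each class and each $\Gamma\in\mathcal N_I$, store one member of the class minimizing $c(A(x)+2\eta-\Gamma)$. At the root, return the candidate with $N$ observations that minimizes $c(H(w)+6n\eta)$, or any design if there is none. The running time is as stated.

Suppose the minimum $c^*$ in the statement is finite. We claim that before step $j$ there is a design $w$ with $c(H(w)+3j\eta)\le c^*$ whose restriction to each maximal processed node is stored. This is clear for $j=0$. At step $j$, write $H(w)+3j\eta$ in blocks $A,F,D$ according to $I,I^c$. The restriction of $w$ to $I$ is a candidate and is not discarded.

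For the determinant take $\Gamma=0$. For the other costs use (ii) to choose $\Gamma\in\mathcal N_I$ within $\eta$ of $F(D+\eta)^{-1}F^\T$. Replace the restriction of $w$ by the member $x'$ of its class stored for $\Gamma$, and put $A'=A(x')$. The result is a design. By (i),
\[
D+3\eta-F^\T(A'+3\eta)^{-1}F\succcurlyeq D+2\eta-F^\T(A+\eta)^{-1}F\succcurlyeq D-F^\T A^{-1}F\succ0 .
\]
So the new matrix, with shift $3(j+1)\eta$, is positive definite, and the part of its cost belonging to $I^c$ has not increased. For the part belonging to $I$, the determinant satisfies $c(A'+3\eta)\le c(A'+2\eta)\le c(A+2\eta)\le c(A)$. The other costs satisfy
\begin{align*}
c\bigl(A'+3\eta-F(D+3\eta)^{-1}F^\T\bigr)&\le c(A'+2\eta-\Gamma)\\
&\le c(A+2\eta-\Gamma)\le c(A-FD^{-1}F^\T).
\end{align*}
This proves the claim. After the last step, $w$ is a candidate at the root.
\end{proof}

\subsection{Reduction of the design problem}

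It suffices to attain a factor $1+O(\eps)$. Every $y\in\mathbb R^n$ is uniquely $V^\T\theta+z$, with $\theta=y_S$ and $z$ vanishing on $S$. Here $z=Ry$, where $R=\diag(\one_{S^c})-C^\T$ and $\|R\|\le n$. Put
\[
\Lambda=4n\kappa(N+2)/\eps,\qquad H(w)=\Lambda R^\T R+\diag(w),
\]
so that
\[
y^\T H(w)y=\Lambda|z|^2+\sum_iw_i(v_i^\T\theta+z_i)^2 .
\]
At a node $I$ of the tree of Proposition~\ref{prop:tree}, the off-diagonal block of $H(w)$ is
\[
\Lambda\bigl(R[I,I]^\T R[I,I^c]+R[I^c,I]^\T R[I^c,I^c]\bigr).
\]
It is within $2\Lambda n\delta$ of a matrix of rank at most $r$.

Let $L=\log(nN\kappa/\eps)$. Below, $H_0$ is $\Lambda R^\T R$ plus a diagonal matrix, its norm is $e^{O(L)}$, and the shift $\zeta=6n\eta$ is $e^{-O(L)}$. So Proposition~\ref{prop:dp} applies with $\delta=e^{-O(L)}$ and $r=O(L\log n)$. This gives the running time of the theorem.

\subsubsection*{The variance criteria}
Each of (1)--(3) has the form $\Psi(K(w))$, where $K(w)=V^\T M(w)^{-1}V$. Here $\Psi(K)$ is the trace, the largest diagonal entry, or the largest eigenvalue of $\diag(b)^{1/2}K\diag(b)^{1/2}$. The function $\Psi$ is monotone and sublinear, and $\max_iK_{ii}\le\Psi(K)\le\kappa\tr K$. Every design has $K_{ss}\ge1/M_{ss}\ge1/N$ for $s\in S$, and a design containing $S$ has $M\succcurlyeq1$. So the optimal value satisfies $1/N\le\OPT\le\kappa nm$.

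For real $0\le w_i\le N+2$, the matrix $H(w)$ is nonsingular exactly when $M(w)$ is, and then
\begin{equation}\label{eq:sand}
K(w)\preccurlyeq H(w)^{-1}\preccurlyeq(1+\eps)K(w)+2/\Lambda .
\end{equation}
Both inequalities follow from $x^\T H^{-1}x=\max_y(2x^\T y-y^\T Hy)$. For the first, restrict to $z=0$. For the second, $(p+q)^2\ge p^2/(1+\eps)-q^2/\eps$ gives $y^\T Hy\ge\theta^\T M\theta/(1+\eps)+\Lambda|z|^2/2$.

By \eqref{eq:sand}, some design has $\Psi(H(w)^{-1})\le(1+2\eps)\OPT$. Let $\zeta=\eps/(3\kappa n^2m^3)$. We can compute a design $w$ with
\[
\Psi(K(w+\zeta\one))\le\Psi\bigl((H(w)+\zeta)^{-1}\bigr)\le(1+\eps)(1+2\eps)\OPT .
\]
For (1) and (2) this is Proposition~\ref{prop:dp}. For (3), apply that proposition with the determinant cost to $H_0=\Lambda R^\T R-\diag(b)/\lambda$, for every $\lambda$ in a geometric grid of ratio $1+\eps$ covering $[1/N,4\kappa nm]$. Whenever some design has $H(w)\succ\diag(b)/\lambda$, the output has $H(w)+\zeta\succ\diag(b)/\lambda$. Keep the output for the least $\lambda$ with the latter property.

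The matrix $M(w+\zeta\one)^{-1}$ is the $S\times S$ block of $K(w+\zeta\one)$, so its trace is at most $3\kappa nm^2$. Therefore $M(\zeta\one)\preccurlyeq\zeta nm\preccurlyeq\eps M(w+\zeta\one)$. Thus $M(w)\succcurlyeq(1-\eps)M(w+\zeta\one)$, and $w$ has value $(1+O(\eps))\OPT$.

\subsubsection*{The determinant}
The change of variables $y\mapsto(\theta,z)$ preserves volume. Eliminating $z$ gives
\[
\det H(w)=\det M(\tilde w)\prod_{i\notin S}(\Lambda+w_i),
\]
where $\tilde w_i=w_i\Lambda/(\Lambda+w_i)$ off $S$ and $\tilde w_i=w_i$ on $S$. So for $0\le w_i\le N+2$, $\det H(w)$ is within a factor $e^{\eps}$ of $\Lambda^{n-m}\det M(w)$.

Given $0<\tau\le1$, take $H_0=\Lambda R^\T R+\tau\diag(\one_S)$ and $\zeta=\eps\tau/(nm^2)$. Note that $M(w+\tau\one_S)=M(w)+\tau$ and $M(\zeta\one)\preccurlyeq\eps\tau/m$. Proposition~\ref{prop:dp} now yields the following.

\begin{lemma}\label{lem:ridge}
For $1\le N\le\sum_iu_i$ and $0<\tau\le1$, the function $\log\det(M(w)+\tau)$ can be maximized over designs to within $\eps$ in time $\poly(\ell)\exp(O(\log^2n\,\log^3(nN/(\eps\tau))))$.
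\end{lemma}

The next lemma removes $\tau$. Write $\lambda_d=1/(4d(d+1))$.

\begin{lemma}\label{lem:repair}
Let $V$ have entries in $[-1,1]$, with $v_s=e_s$ for $s\in S$, and let it be block diagonal with at most $d$ rows in each block. Let $N\ge m$ and $0<\tau\le\lambda_d$. From any design $w$ one obtains, by $O(m\log(2N/\tau))$ exchanges, a design $w'$ with $M(w')\succcurlyeq\lambda_d$ and $\det(M(w')+\tau)\ge\det(M(w)+\tau)$.
\end{lemma}

\begin{proof}
If $M(w)$ has an eigenvalue below $\lambda_d$, some diagonal entry $((M(w)+\tau)^{-1})_{ss}$ exceeds $1/(2d\lambda_d)=2(d+1)$. This forces $w_s=0$. Adding an observation at $s$ multiplies $\det(M+\tau)$ by more than $2(d+1)$.

There are now more than $m$ observations, so some block with $d'\le d$ rows has at least $d'+1$ of them. Their leverages $v_i^\T(M+\tau)^{-1}v_i$ sum to at most $d'$. Removing the one of least leverage multiplies the determinant by at least $1/(d+1)$. Each exchange thus doubles a quantity lying between $\tau^m$ and $(N+1)^m$.
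\end{proof}

Apply Lemma~\ref{lem:ridge} with $\tau=\eps\lambda_m/m$, and then Lemma~\ref{lem:repair} with a single block. The resulting design has $\det M(w')\ge e^{-\eps}\det(M(w')+\tau)\ge e^{-2\eps}\max_w\det M(w)$. \qed

\section{Proof of Theorem~\ref{thm:ptas}}\label{app:ptas}

As in separator-based approximation schemes \cite{LT}, we cut the problem into small pieces. It suffices to maximize $\log\det M(w)$ to within $O(\eps m)$. Put $L=\log(nN/\eps)$, $\tau=\eps\lambda_m$ and $\delta=\eps\tau/N$. The tree of Proposition~\ref{prop:tree} then has $r=O(L^2)$.

\emph{Cutting.} Let $k_0$ be a positive integer. Traverse the tree, children before parents, and mark a node if it contains at least $k_0$ elements of $S$ outside the nodes already marked. Mark the root in any case. The \emph{piece} of a marked node consists of its points outside earlier marked nodes. Each piece contains at most $d=\min(2k_0,m)$ elements of $S$, and at most $m/k_0$ nodes other than the root are marked.

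Obtain the block diagonal matrix $V'$ from $V$ by setting to zero all entries whose row and column belong to different pieces. Let $M'(w)$ be its information matrix. The entries joining the piece of $I$ to later pieces form submatrices of $C[I,I^c]$ and $C[I^c,I]$. Hence $\nu(V-V')\le mr/k_0$. So $V-V'$ is a matrix of rank at most $mr/k_0$ plus one of norm at most $\delta$.

Now $\log\det(M(w)+\tau)=\sum_j\log(\tau+\sigma_j^2)$, where the $\sigma_j$ are the singular values of $V\diag(w)^{1/2}$. The perturbation of norm $\delta$ changes each term by at most $\delta\sqrt{N/\tau}\le\eps$. All terms lie in an interval of length $O(L)$, so by interlacing the perturbation of low rank changes the sum by $O(Lmr/k_0)$. A suitable $k_0=O(L^3/\eps)$ therefore gives, for all designs,
\begin{equation}\label{eq:cut}
\bigl|\log\det(M(w)+\tau)-\log\det(M'(w)+\tau)\bigr|\le2\eps m .
\end{equation}

For a piece $P$, the maximal minor of $V[S\cap P,P]$ on columns $X$ equals $\Delta((S\setminus P)\cup X)$ times a constant sign times $\prod_{i\in X}(-1)^{|\{s\in S\setminus P:\,s<i\}|}$. So after changing signs of columns, each block is a weak Chebyshev system, normalized as in Appendix~\ref{app:tree}. A piece containing no point of $S$ contributes nothing to $M'$.

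\emph{Solving a piece.} Put $\tau'=\eps\lambda_d\ge\tau$. For each piece and each feasible number $q\le N$ of observations in it, we maximize $\log\det(M_P(w)+\tau')$ to within $O(\eps)$, where $M_P$ is the corresponding block of $M'$.

Suppose first that $q>4d^3/\eps$. Solve the concave problem with real $w$ to within $\eps$. Pass to a vertex of the polytope of feasible real $w$ having the same $M_P(w)$. It has at most $d(d+1)/2+1\le2d^2$ fractional coordinates. Round these up, and remove the surplus observations one at a time, always choosing one of least leverage. That leverage is at most $d/q$, so the total loss is at most $2d^2\cdot2d/q\le\eps$. All of this takes polynomial time.

Suppose next that $q\le4d^3/\eps$. Every linear functional changes sign at most $d-1$ times along the nonzero columns of the block. Averaging over a rotation-invariant random functional shows that the angles between consecutive nonzero columns sum to at most $\pi d$. The columns have length at most $\sqrt d$. Grouping them by direction and length, we can thus split them into $\poly(d/\gamma)$ classes of diameter at most $\gamma$. Keep the points of $S\cap P$ as separate classes.

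Retain one representative of each class, and give it the sum of the replication bounds of the class. Designs on the piece and designs on the representatives then correspond to each other, with information matrices differing by at most $2q\sqrt d\,\gamma$ in norm. For $\gamma=\eps\tau'/(2qd^2)$ the objective changes by at most $\eps$. The reduced problem has $\poly(d/\eps)$ points, and Lemma~\ref{lem:ridge} solves it in time $\poly(\ell)\exp(O(\log^5(d/\eps)))$. Since
\[
\log(d/\eps)=O\bigl(\log\log(4nN)+\log(1/\eps)\bigr),
\]
this is $\poly(\ell,N)\exp(O(\log^5(1/\eps)))$.

\emph{Assembling.} Distribute the $N$ observations among the at most $m+1$ pieces by the knapsack recursion. This gives a design that maximizes $\log\det(M'(w)+\tau')$ to within $O(\eps m)$. Apply Lemma~\ref{lem:repair} to $V'$ and $\tau'$ to get $w'$, and then to $V$ and $\tau$ to get $w''$. Using $M(w'')\succcurlyeq\lambda_m$, $M'(w')\succcurlyeq\lambda_d$ and \eqref{eq:cut} twice, we obtain
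\begin{align*}
\log\det M(w'')&\ge\log\det(M(w')+\tau)-\eps m\\
&\ge\log\det M'(w')-3\eps m\\
&\ge\max_w\log\det(M'(w)+\tau')-O(\eps m)\\
&\ge\max_w\log\det M(w)-O(\eps m).
\end{align*}
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:hard}}

Take a 3-SAT formula with $s$ clauses. Introduce a binary unknown for each literal and two binary slack unknowns for each clause. The formula is satisfiable exactly when complementary literals can be made to sum to $1$, and the five terms belonging to each clause to sum to $3$. This is a system of $O(s)$ equations in $p=O(s)$ unknowns.

For $1\le k\le s$, divide the equations into $k$ groups of at most $h=O(s/k)$, and combine each group into one equation using powers of $6$. There are no carries. Index the unknowns by $t=k+2,\dots,T$, where $T=k+1+p$. The question becomes whether
\begin{equation}\label{eq:ss}
\sum_{t\in J}a_t=a^*\quad\text{for some }J\subseteq\{k+2,\dots,T\},
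\end{equation}
where $a_t$, $\sum_ta_t$ and $a^*$ are integer vectors in $[0,6^h)^k$. Put $a_t=0$ for $t\le k+1$, and
\[
\gamma(t)=(t,\dots,t^k),\qquad\eta=6^{-h}(2T)^{-k}(k+2)^{-2},\qquad x_t=\gamma(t)+\eta a_t .
\]

\emph{The Chebyshev property.} Let $A$ be a square submatrix of $(t^j)_{0\le j\le k,\,t\in[T]}$. Its determinant is positive. A row of $A^{-1}$ lists the coefficients of a polynomial that equals $1$ at one node $t_0$ and vanishes at the other nodes $t'$. By the bialternant formula for Schur polynomials, this polynomial is $Q(t)\prod_{t'}(t-t')$, where the coefficients of $Q$ all have the same sign (compare \cite{AS}). Since $|Q(1)|\le|Q(t_0)|\le1$, the entries of $A^{-1}$ are at most $(2T)^k$ in absolute value.

Perturbations of the entries of $A$ by at most $\eta6^h$ therefore keep it nonsingular. So the matrix with columns $(1,\delta x_t)$, $t\in[T]$, has positive minors for every $\delta>0$. Index its rows by $0,\dots,k$, and append the \emph{anchor} columns $e_k,-e_{k-1},\dots,(-1)^{k-1}e_1$. Every maximal minor of the resulting matrix is a minor of the original one. We thus have a Chebyshev system with $m=k+1$.

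\emph{The design problem.} Let $R=pT^k$, $N'=(k+1)R$ and $N=N'+k$. Define
\[
\bar x=\frac1{N'}\Bigl(R\sum_{i=1}^{k+1}\gamma(i)+\eta a^*\Bigr),\qquad y_t=x_t-\bar x,\qquad\omega_t=1-\delta^2N'|y_t|^2 .
\]
The anchors have weight $1$. The points $1,\dots,k+1$ have replication bound $N'$, and all other points have bound $1$.

Let $U\ge2$ bound $N$ and all $|y_t|$, and let $\delta$ be at most a sufficiently high power of $1/U$. A shear of determinant one fixes the anchors and replaces $x_t$ by $y_t$. If a design omits an anchor, the product of the diagonal entries of $M(w)$ shows that $\det M(w)\le\delta^2U^{O(1)}$. Otherwise $\sum_tw_t=N'$. With $W=\sum_tw_t\omega_t=N'(1-\delta^2\sum_tw_t|y_t|^2)$ and $z=\sum_tw_t\omega_ty_t$, we then have
\begin{align}
\det M(w)&=W\det\Bigl(1+\delta^2\Bigl(\sum_tw_t\omega_ty_ty_t^\T-zz^\T/W\Bigr)\Bigr)\notag\\
&=N'-\delta^2\Bigl|\sum_tw_ty_t\Bigr|^2+O\bigl(\delta^4U^{O(1)}\bigr).\label{eq:gap}
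\end{align}

The Lagrange polynomials $l_i$ for the nodes $1,\dots,k+1$ take integer values of absolute value at most $T^k$ on $[T]$. If $J$ solves \eqref{eq:ss}, take one observation at each anchor and at each $t\in J$, and take $R-\sum_{t\in J}l_i(t)\in[0,2R]$ observations at each $i\le k+1$. This is a design, and it has $\sum_tw_ty_t=0$.

If \eqref{eq:ss} has no solution, consider any design containing all anchors. Then $\sum_tw_ty_t$ is an integer vector plus $\eta$ times a nonzero integer vector with entries below $6^h$ in absolute value. As $\eta6^h\le1/2$, its length is at least $\eta$.

Choose $\delta=\eta U^{-c}$, with a sufficiently large absolute constant $c$. By \eqref{eq:gap}, the optimal determinant is at least $N'-\delta^2\eta^2/4$ if the formula is satisfiable, and at most $N'-3\delta^2\eta^2/4$ otherwise. A design of D-efficiency $1-\eps$, with $\eps=\delta^2\eta^2/(4mN')$, distinguishes the two cases. The instance has length $\poly(s)$, and both $\log N$ and $\log(1/\eps)$ are $O(s/k+k\log s)$.

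For $k=1$ we have $m=2$ and $N=O(s^2)$, which proves NP-hardness. For $k=\lceil\sqrt s\,\rceil$ both logarithms are $O(\sqrt s\log s)$. An algorithm with running time $\poly(\ell,N)\exp(O(\log^\alpha(1/\eps)))$, $\alpha<2$, would then decide 3-SAT in time $2^{o(s)}$. \qed

\end{document}
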